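\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\uP}{\underline{P}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\M}{\mathcal{M}_\beta(H)}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}
\newcommand{\ELF}{\textnormal{\texttt{EL-F}}}
\newcommand{\STF}{\textnormal{\texttt{ST-F}}}

\title{The Exact Burn-in of Scale-Free Bandits}
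\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit policy that knows nothing about the reward scale can achieve expected regret $g(T)\sum_i\Delta_i+C_{\uP}$ on every light-tailed instance, with $g(t)/\log t$ diverging arbitrarily slowly. We determine how small the constant $C_{\uP}$ can be. Consider the instances whose noise scale is at most $H$ times the smallest gap, and measure the constant in units of the largest gap. For regular schedules with $g(t)=O(t^\alpha)$, $\alpha<1/2$, its optimal worst-case value as $H\to\infty$ is
\[
(1+o(1))\sum_{t\ge1}(1-p_H)^{g(t)}.
\]
Here $p_H=1/(H+1)$ for bounded noise, and $p_H$ is also explicit for sub-Gaussian and sub-exponential noise. For $g(t)=\log t\log\log t$, this value is doubly exponential in $H$. No policy does better, and one policy, forced exploration with a Student index, attains the value on all these classes at once. The empirical-likelihood policy \ELF{} is far from it at every fixed radius. For example, with $g(t)=\log^2t$ and Gaussian rewards, its constant is $e^{\Omega(H^2)}$ and the optimum is $\Theta(H^4)$. The main tool is a deviation inequality for Student's statistic that needs only a finite mean and has a sharp leading term.
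\end{abstract}

\section{Introduction}

In a stochastic bandit instance $\uP=(P_1,\dots,P_K)$, a learner repeatedly selects an arm and receives a draw from its law. Write $m(P_i)$ for the mean of arm $i$, $m^*$ for the largest mean, $\Delta_i=m^*-m(P_i)$ for the gaps, and $\Delta=\sum_i\Delta_i$. If $N_i(t)$ counts the pulls of arm $i$ before round $t$, the pseudo-regret is $R(T)=\sum_i\Delta_iN_i(T+1)$.

A \emph{scale-free} learner is given no range or tail parameter. It cannot have logarithmic regret on all bounded instances, but it can achieve any rate that grows faster \citep{ashutosh,hadiji}. \citet[Theorem 5.1]{gupta} prove a clean finite-time version of the positive result. Their policy \ELF{} forces $g(t)$ pulls of each arm and otherwise maximizes an empirical-likelihood index of fixed radius. For non-decreasing $g(t)=\omega(\log t)$ with $g(t)\le t-1$ for $t\ge2$, it satisfies
\begin{equation}\label{eq:budget}
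\E[R(T)]\le g(T)\Delta+C_{\uP}\qquad\text{for all }T
\end{equation}
on every sub-exponential instance.

The leading term of \eqref{eq:budget} does not involve the noise, so the whole statistical difficulty of the instance is carried by $C_{\uP}$. The constant in their proof contains the time at which $g(t)/\log t$ passes an instance-dependent level, which is very late for near-logarithmic schedules. Similar thresholds appear in \citet{ashutosh}. These upper bounds do not say whether the cost comes from the analysis, the policy or the problem. This leads to our question:
\begin{quote}
What is the smallest constant with which any policy can satisfy \eqref{eq:budget}?
\end{quote}

We call the constant, divided by the largest gap, the \emph{burn-in}. Its optimal value is governed by one event: the best arm owes its advantage to a rare reward, and that reward has not yet been seen. If the reward has probability $p$, then $g(t)$ pulls miss it with probability $(1-p)^{g(t)}$. Every policy pays the sum of these probabilities. The harder half of our result is that a policy can pay asymptotically nothing more.

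\paragraph{Contributions.} Let $H$ bound the ratio of the noise scale to the smallest gap, and let $S_H=\sum_{t\ge1}(1-p_H)^{g(t)}$, with $p_H$ defined in \eqref{eq:p}.
\begin{itemize}
\item \textit{Exact burn-in.} For every $K$ and all regular schedules, every policy has worst-case burn-in at least $(1-o(1))S_H$, and the policy \STF{} attains $(1+o(1))S_H$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:exact}). It knows neither $H$ nor the tail class.
\item \textit{A sharp inequality for Student's statistic.} We bound the probability that a Student upper confidence bound falls below a given level. The leading term is the probability of missing the mass that holds the mean above that level (Lemma~\ref{lem:student}).
\item \textit{The cost of a fixed radius.} \ELF{} misses the optimum by a wide margin (Proposition~\ref{prop:elf} and Table~\ref{tab:main}).
\item \textit{Gaussian instances.} Here \STF{} removes a full exponential from the burn-in of \ELF{} under both near-logarithmic schedules of Table~\ref{tab:main}. It also keeps the optimal regret-tail exponent (Proposition~\ref{prop:gauss}).
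\end{itemize}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
 & $g=t^\alpha$, $\alpha<\frac12$ & $g=\log^2t$ & $g=\log t\log\log t$\\
\midrule
\ELF, each class below & $\Omega(H^{2/\alpha-1})$ & $e^{\Omega(H^2)}$ & $\exp\bigl(e^{\Omega(H^2)}\bigr)$\\
\midrule
Optimal, bounded & $\sim\Gamma(1+\frac1\alpha)H^{1/\alpha}$ & $\sim\sqrt{\pi H}\,e^{H/4+1/8}$ & $\exp\bigl((1+o(1))e^{H-1/2}/H\bigr)$\\
Optimal, tail order $\beta$ & $\sim\Gamma(1+\frac1\alpha)H_\beta^{1/\alpha}$ & $e^{(1+o(1))H_\beta/4}$ & $\exp\bigl(e^{(1+o(1))H_\beta}\bigr)$\\
Optimal, Gaussian & $\Theta(H^2\log H)$ & $\Theta(H^4)$ & $e^{\Theta(H^2)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case burn-in for two arms as $H\to\infty$. Here $H_\beta=H(\log H)^{1/\beta}$, with $\beta=1$ for sub-exponential and $\beta=2$ for sub-Gaussian noise. \STF{} attains all three optimal rows. The first two of them hold for every fixed $K$.}
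\label{tab:main}
\end{table}

\noindent\textbf{Organization.} Section~\ref{sec:prelim} defines the burn-in and the instance classes. Section~\ref{sec:elf} shows why a fixed radius is insufficient, which suggests the policy of Section~\ref{sec:alg}. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains the full proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Bandit conventions.} The number of arms $K\ge2$ is fixed. Every instance has a suboptimal arm, and $\dmin$ and $\dmax$ are its smallest positive gap and its largest gap. Policies are anytime and may randomize. The arm chosen in round $t$ is $A_t$. The $s$th pull of arm $i$ returns $X_{i,s}\sim P_i$, and all these variables are independent. The first $s$ of them have mean $\hat m_{i,s}$ and variance $\hat\sigma_{i,s}^2=\frac1s\sum_{j\le s}(X_{i,j}-\hat m_{i,s})^2$.

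A \emph{schedule} is a non-decreasing $g:[1,\infty)\to(0,\infty)$ with $g(t)/\log t\to\infty$. Schedules given by a formula are modified on a bounded interval when necessary.

\begin{definition}[Burn-in]
The burn-in of a policy $\pi$ on $\uP$, relative to $g$, is
\[
B_\pi(\uP)=\sup_{T\ge1}\frac{\E[R(T)]-g(T)\Delta}{\dmax}.
\]
Thus the smallest valid constant in \eqref{eq:budget} is $\dmax B_\pi(\uP)$.
\end{definition}

\paragraph{Instance classes.} Let $X\sim P$ have mean $m$. For $\beta\in[1,\infty)$, say that $P$ has \emph{$\beta$-scale at most $\sigma$} if
\[
\E\exp\bigl(((X-m)_+/\sigma)^\beta\bigr)\le2
\quad\text{and}\quad
\E\exp\bigl(((X-m)_-/\sigma)^\beta\bigr)\le2 .
\]
For $\beta=\infty$, require $|X-m|\le\sigma$ almost surely. Let $\M$ be the set of instances whose arms all have $\beta$-scale at most $H\dmin$. Every sub-exponential instance lies in $\mathcal M_1(H)$ for some $H$. Since $x\le1+x^\beta$ and $x^8\le8!\,e^x$ for $x\ge0$, and $4e\cdot8!\le6^8$, every instance in $\M$ satisfies
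\begin{equation}\label{eq:moment}
\E|X_{i,1}-m(P_i)|^8\le(6H\dmin)^8\qquad\text{for all }i.
\end{equation}

Put $\ell(a)=(\log(1+1/a))^{1/\beta}$, with $\ell\equiv1$ if $\beta=\infty$. The function $\varphi(a)=(1-a)/(a\ell(a))$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$. Define
\begin{equation}\label{eq:p}
p_H=\varphi^{-1}(H),\qquad S_H=\sum_{t\ge1}(1-p_H)^{g(t)}.
\end{equation}
Then $1/p_H\sim H(\log H)^{1/\beta}$, and $p_H=1/(H+1)$ when $\beta=\infty$.

\paragraph{Hidden mass.} The next quantity is the least probability that must be deleted from a law to bring its mean down to a given level.

\begin{definition}[Hidden mass]
For an integrable $X\sim P$ and $\theta<m(P)$, let
\[
h(P,\theta)=\inf\bigl\{\E w(X):\ w:\mathbb R\to[0,1]\text{ measurable},\ \E[(X-\theta)(1-w(X))]\le0\bigr\}.
\]
\end{definition}

\begin{lemma}\label{lem:mass}
Let $d=m(P)-\theta>0$.
\begin{enumerate}
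\item[(i)] If $P$ has variance at most $\sigma^2$, then $h(P,\theta)\ge d^2/(d^2+\sigma^2)$.
\item[(ii)] If $P$ has $\beta$-scale at most $Hd$, then $h(P,\theta)\ge p_H$.
\item[(iii)] If $p_H\le e^{-2}$ and $0<\epsilon<1$, then $p_{H/(1-\epsilon)}\ge(1-\epsilon)^2p_H$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:mass}.

\paragraph{Notation.} Let $t_H$ be the least integer at least $3$ such that $g(t)\ge10^6H^2\log t$ for all integers $t>t_H$. Put $L_H=\log t_H$, which tends to infinity with $H$. Unless stated otherwise, asymptotic notation refers to $H\to\infty$ with $K$, $g$, $\beta$ and the policy fixed.

\section{A first candidate: fixed-radius optimism}\label{sec:elf}

\ELF{} pulls a least-sampled arm whenever some arm has $N_i(t)<g(t)$. Otherwise it maximizes an index $U^{\rm EL}_{i,s}$ computed from the $s=N_i(t)$ rewards of arm $i$. For radius $C\ge0$, \citet[Lemma 5.2]{gupta} show that
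\[
0\le U^{\rm EL}_{i,s}-\hat m_{i,s}\le\frac{2C}{s}\Bigl(\max_{j\le s}X_{i,j}-\hat m_{i,s}\Bigr)+\hat\sigma_{i,s}\sqrt{2C/s}.
\]
No observation is further than $\sqrt s\,\hat\sigma_{i,s}$ from the sample mean. Hence
\begin{equation}\label{eq:elbonus}
0\le U^{\rm EL}_{i,s}-\hat m_{i,s}\le c_1\hat\sigma_{i,s}/\sqrt s,\qquad c_1=2C+\sqrt{2C}.
\end{equation}
The bonus is a bounded number of standard errors, so ordinary noise can overcome it.

\begin{proposition}\label{prop:elf}
Let $\xi$ be a standard Gaussian or a uniform random sign. Let $\uP$ have two arms, distributed as $1+H\xi$ and $H\xi$. There is $c>0$, depending only on the radius, such that for all $H\ge2c_1+4$ and all $T$ with $g(T)\ge H^2$,
\[
B_{\ELF}(\uP)\ge\frac{cT}{H}\,e^{-11g(T)/H^2}-2g(T)-1 .
\]
\end{proposition}

\begin{proof}[Proof sketch]
With probability $e^{-O(g(T)/H^2)}$, the best arm has index below $-1$ after $\lceil g(T)\rceil$ samples. Independently, with probability $\Omega(1/H)$, the index of the other arm never falls below $-1$. The best arm then gets at most $\lceil g(T)\rceil$ pulls. See Appendix~\ref{app:elf}.
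\end{proof}

The instance with random signs lies in $\M$ for every $\beta$, because $(1+e)/2\le2$.

\section{Algorithm}\label{sec:alg}

In this example the learner can see the noise that misleads it. A bonus of order $\sqrt{\log t}$ standard errors guards against such noise. On a fixed instance it asks for only $O(\log t)$ pulls of a suboptimal arm, which the schedule eventually supplies anyway. Algorithm~\ref{alg} uses this bonus.

\begin{algorithm}[h]
\caption{\STF: Student index with forced exploration}\label{alg}
\KwIn{$K$ and a schedule $g$}
\For{$t=1,2,\dots$}{
\eIf{some arm has $N_i(t)<g(t)$}{pull a least-sampled arm (a \emph{forced pull})\;}
{pull an arm maximizing $U_{i,N_i(t)}(t)$ (an \emph{index pull}), where
$U_{i,s}(t)=\hat m_{i,s}+17\,\hat\sigma_{i,s}\sqrt{(\log t)/s}$\;}
}
\end{algorithm}

The form of this policy is old. It is essentially \texttt{UCB1-Normal} of \citet{auer}, with a larger multiplier and with $g(t)$ replacing their logarithmic forcing level. Our contribution is its optimality over nonparametric classes. Its decisions are unchanged by increasing affine transformations of the rewards, and it stores three numbers per arm. We have not optimized the numerical constants.

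\section{Burn-in Analysis}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
For every schedule, \STF{} has finite burn-in on every instance with finite eighth moments. Moreover, for every $\beta\in[1,\infty]$,
\[
\sup_{\uP\in\M}B_{\STF}(\uP)\le(1+o(1))S_H+O(H^2L_H^5).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Apart from $O(H^2L_H^5)$ pulls in expectation, a suboptimal index pull requires the index of an optimal arm to fall almost to the second-best mean. By Lemma~\ref{lem:mass}, the hidden mass at that level is at least $(1-O(L_H^{-2}))p_H$. Lemma~\ref{lem:student} below then bounds the probability in round $t$ by $(1+o(1))(1-p_H)^{g(t)}+O(t^{-2})$. See Appendix~\ref{app:upper}.
\end{proof}

The inequality used here has to be sharp. For $g(t)=\log t\log\log t$, losing a factor of two in $p_H$ would roughly square $\log S_H$.

\begin{lemma}[Deviations of the Student index]\label{lem:student}
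Let $X_1,X_2,\dots$ be i.i.d.\ with an integrable law $P$, and let $\hat m_s$ and $\hat\sigma_s^2$ be the mean and variance of the first $s$. Let $\theta<m(P)$ and $0\le p\le h(P,\theta)$. For $t\ge3$ and real $n\ge289\log t$,
\[
\Pp\Bigl[\exists s\in[n,t]:\ \hat m_s+17\hat\sigma_s\sqrt{\tfrac{\log t}{s}}<\theta\Bigr]
\le\frac{(1-p)^n}{1-e^{-\sqrt{\log t}}}+\frac3{t^2}.
\]
\end{lemma}

The term $(1-p)^n$ cannot be reduced. For a Bernoulli($a$) law, $h(P,\theta)\to a$ as $\theta\downarrow0$. For an integer $n\le t$, the event occurs whenever the first $n$ samples vanish, which has probability $(1-a)^n$.

\begin{proof}[Proof sketch]
Truncating and rescaling $X_j-\theta$ gives variables $Z_j\le1$ with mean at least $p$. This can only strengthen a negative self-normalized deviation. We then study the products $\prod_j(1-uZ_j)$, choosing $u$ according to $\sum_jZ_j^2$. If this sum is small, $u=1$ yields exactly $(1-p)^n$. If it is moderate, the Student bonus pays for moving $u$ below one, with a factor $e^{-\sqrt{\log t}}$ to spare. If it is large, a mixture over $u$ yields $t^{-2}$. See Appendix~\ref{app:student}.
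\end{proof}

\section{Burn-in Characterization}\label{sec:lower}

We now show that meeting the budget on a single instance forces the cost $S_H$ elsewhere.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $g$ be a schedule and $\beta\in[1,\infty]$.
\begin{enumerate}
\item[(i)] Suppose that, on one bounded instance $\uQ$, a policy satisfies $\E[R(T)]\le(g(T)+b)\Delta$ for all $T$, where $b\ge0$. Then for all $H\ge2$ and $T\ge1$,
\[
\sup_{\uP\in\M}\frac{\E_{\uP}[R(T)]}{\dmax(\uP)}\ge\sum_{t=1}^T(1-p_H)^{g(t)+b}-\frac1{p_H}.
\]
\item[(ii)] Every policy $\pi$ satisfies $\sup_{\uP\in\M}B_\pi(\uP)\ge(1-o(1))S_H-O(H^2L_H)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
As in \citet{hadiji}, we add a rare, very large reward to a suboptimal arm of $\uQ$. Until that reward appears, the policy behaves as it does on $\uQ$. We count its mistakes round by round and apply Jensen's inequality. See Appendix~\ref{app:lower}.
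\end{proof}

\begin{remark}
The bound is large even for small $H$. Take $K=2$ and $g(t)=\max\{2,\frac12\log t\log\log t\}$, the two-armed version of a schedule from the experiments of \citet{gupta}. Take $\beta=\infty$ and $H=5$, so that all rewards lie within five gaps of their means. If $b\le1$, as for \ELF{} on a deterministic instance, part (i) gives more than $1200$ expected suboptimal pulls by $T=10^4$, although $g(T)<11$. Taking $T=\lfloor e^{20000}\rfloor$ shows that every policy with $b\le100$ has worst-case burn-in above $10^{800}$.
\end{remark}

Write $f(t)=g(t)/\log t$. Call $g$ \emph{regular} if $g(t)=O(t^\alpha)$ for some $\alpha<1/2$, $f$ is eventually non-decreasing, and $f(t)^2=o(f(\exp(t^\eta)))$ as $t\to\infty$ for every $\eta>0$. This includes $t^\alpha$ for $0<\alpha<1/2$. It also includes $\log t$ times any positive power of the logarithm or of any iterated logarithm.

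\begin{corollary}[Exact burn-in and optimality]\label{cor:exact}
Let $g$ be regular. For every $K\ge2$, every $\beta\in[1,\infty]$ and every policy $\pi$,
\[
\liminf_{H\to\infty}\frac{\sup_{\uP\in\M}B_\pi(\uP)}{S_H}\ \ge\ 1\ =\ \lim_{H\to\infty}\frac{\sup_{\uP\in\M}B_{\STF}(\uP)}{S_H}.
\]
\end{corollary}

\begin{proof}[Proof sketch]
Regularity gives $H^2L_H^5=o(S_H)$. See Appendix~\ref{app:lower}.
\end{proof}

The instances behind Theorem~\ref{thm:lower} are highly skewed. On Gaussian instances, \STF{} avoids the term $S_H$ altogether. Let $\mathcal G(H)$ be the set of two-armed Gaussian instances with common standard deviation $H\Delta$.

\begin{proposition}[Gaussian instances]\label{prop:gauss}
Let $H\ge1$.
\begin{enumerate}
\item[(i)] $\sup_{\uP\in\mathcal G(H)}B_{\STF}(\uP)\le C_gH^2L_H$, where $C_g$ depends only on $g$.
\item[(ii)] For every policy $\pi$ and every $T$, $\ \sup_{\uP\in\mathcal G(H)}B_\pi(\uP)\ge\frac{H^2}3\log\frac{T}{8H^2}-g(T)$.
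\item[(iii)] Let $g$ be slowly varying, $\uP\in\mathcal G(H)$ and $0<c<\Delta$. Under \STF,
\[
\lim_{T\to\infty}\frac{\log\Pp[R(T)>cT]}{g(T)}=-\frac1{2H^2}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. The exponent in (iii) is the optimal one found by \citet{gupta}. Appendix~\ref{app:table} derives the entries of Table~\ref{tab:main}.

\section{Conclusion \& Discussion}

For regular schedules, the worst-case constant in \eqref{eq:budget} can be reduced to $(1+o(1))S_H\dmax$ and no further. The burn-in of \ELF{} has two sources. Visible noise can be handled by a bonus of order $\sqrt{\log t}$ standard errors. Unseen rewards make the burn-in doubly exponential for every policy when $g(t)=\log t\log\log t$.

Our optimality statement is a worst case over $\M$, and a policy may do better on particular instances. For schedules that are not regular, including $t^\alpha$ with $\alpha\ge1/2$, the term $H^2L_H^5$ may dominate, and we do not obtain an asymptotic equivalent. We also make no claim that the multiplier $17$ is competitive at short horizons. Finally, Lemma~\ref{lem:student} needs only a mean, while our treatment of suboptimal arms uses eight moments. The exact burn-in under infinite variance remains open.

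\appendix

\section{Related Work}\label{app:related}

\paragraph{Scale-free policies and forced exploration.} \citet{cowan} prove almost-sure asymptotics for greedy play with forcing. \citet{gupta} add the bound \eqref{eq:budget}, regret tails and the empirical-likelihood index. They give no lower bound on $C_{\uP}$. \citet{ashutosh} observe that slower exploration increases the time threshold in their upper bounds. Corollary~\ref{cor:exact} identifies the part of this trade-off that no policy can avoid.

\paragraph{Lower bounds from rare rewards.} The obstruction goes back to \citet{bahadur}. \citet[Theorem 1]{hadiji} use it to show that a distribution-free rate $\Phi(T)=o(T)$ forces distribution-dependent regret of order $T/\Phi(T)$. They match this up to constant factors for polynomial rates. \citet{genalti} prove a related trade-off for heavy tails.

\citet{do} compare the mean omitted with a rare event to the spread that remains, which is closely related to our hidden mass. Their converse uses the probability $(1-p)^N$ of missing the event. They characterize the classes that admit logarithmic regret with moment-type coefficients. When the class parameters are unknown, their bound has an instance-dependent additive term.

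A doubly exponential lower bound could be extracted from the argument of either Hadiji and Stoltz or Do and Nguyen. Theorem~\ref{thm:lower} refines those arguments so that no constant factor is lost. The main new step is the matching upper bound. Logarithmic regret without a known scale was already available for Gaussian arms \citep{auer} and for symmetric optimal arms \citep{do}, and Proposition~\ref{prop:gauss}(i) reflects the same phenomenon.

\paragraph{Self-normalized deviations.} The passage from Student's statistic to a self-normalized sum, and its treatment under symmetry, are due to \citet{efron}. \citet{fan} bound the statistic for variables with a known one-sided bound, on a prescribed range of the normalizer. Products of linear factors are standard in the analysis of empirical divergences and in betting \citep{honda,agrawal,wsr}. The comparison with their uniform mixture is from \citet{cover}. Lemma~\ref{lem:student} combines these tools with a truncation dual to the hidden mass. This removes the boundedness assumption and gives the sharp leading term.

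\section{Deferred proofs}\label{app:proofs}

We use Ville's inequality throughout: a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$.

\subsection{Hidden mass}\label{app:mass}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $m=m(P)$, let $w=w(X)$ be feasible, and put $a=\E w$. We may assume $a<1$. Feasibility says that
\begin{equation}\label{eq:feasible}
d(1-a)\le\E[(X-m)w].
\end{equation}
In particular $a>0$.

(i) Since $\operatorname{Var}w\le a(1-a)$, the right side of \eqref{eq:feasible} is at most $\sigma\sqrt{a(1-a)}$. Hence $d^2(1-a)\le\sigma^2a$.

(ii) Let $\sigma=Hd$. For $\beta<\infty$, apply Jensen's inequality to $\psi(x)=e^{x^\beta}-1$ under the probability density $w/a$:
\[
\psi\Bigl(\frac{\E[(X-m)_+w]}{a\sigma}\Bigr)\le\frac{\E\psi((X-m)_+/\sigma)}a\le\frac1a .
\]
So $\E[(X-m)_+w]\le\sigma a\ell(a)$, which also holds for $\beta=\infty$. Now \eqref{eq:feasible} gives $\varphi(a)\le H$, that is, $a\ge p_H$.

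(iii) The logarithmic derivative of $\sqrt a\,\ell(a)$ is
\[
\frac1{2a}-\frac1{\beta a(1+a)\log(1+1/a)},
\]
which is positive for $a\le e^{-2}$. Thus $\sqrt a\,\varphi(a)$ decreases on $(0,e^{-2}]$. Comparing its values at $(1-\epsilon)^2p_H$ and $p_H$ gives $\varphi((1-\epsilon)^2p_H)\ge H/(1-\epsilon)$.
\end{proof}

\subsection{Fixed-radius optimism}\label{app:elf}

\begin{proof}[Proof of Proposition~\ref{prop:elf}]
Let $s=\lceil g(T)\rceil$, and write $X_{1,j}=1+H\xi_j$ and $X_{2,j}=H\xi'_j$. With $\bar\xi_s=\frac1s\sum_{j\le s}\xi_j$, define
\[
E_1=\Bigl\{\bar\xi_s<-\frac2H-\frac{2c_1}{\sqrt s}\Bigr\},\qquad
E_2=\{\hat\sigma_{1,s}\le2H\},\qquad
E_3=\{\hat m_{2,n}\ge-1\text{ for all }n\}.
\]
On their intersection, \eqref{eq:elbonus} gives $U^{\rm EL}_{1,s}<-1\le U^{\rm EL}_{2,n}$ for all $n$. In any round $t\le T$ with $N_1(t)=s$, arm $1$ is then neither forced nor selected. Hence $R(T)\ge T-s$.

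The three events are independent. Indeed, $E_3$ concerns the other arm, $E_2$ is certain for signs, and the Gaussian sample mean and variance are independent. Markov's inequality gives $\Pp[E_2]\ge3/4$.

For $E_3$, note that $\Pp[\xi'_1\ge1]\ge0.15$ and $\E\exp(-\frac2H(\xi+\frac1H))\le1$. By Ville's inequality, $\sum_{j=2}^n(\xi'_j+\frac1H)\ge-1$ for all $n$ with probability at least $1-e^{-2/H}\ge1/H$. These two independent events imply $E_3$, so $\Pp[E_3]\ge0.15/H$.

For $E_1$, let $u=2/H+(2c_1+2)/\sqrt s$. The hypotheses give $u\le1$. Under a second measure $\mathbb Q$, let the $\xi_j$ be shifted Gaussians or biased signs with mean $-u$. Each has variance at most one and KL divergence at most $u^2$ from its original law. Chebyshev's inequality gives $\mathbb Q[E_1]\ge3/4$. By data processing,
\[
\tfrac34\log\frac1{\Pp[E_1]}-\log2\le su^2\le\frac{8s}{H^2}+2(2c_1+2)^2 .
\]
Thus $\Pp[E_1]\ge c'e^{-11g(T)/H^2}$, with $c'>0$ depending only on $c_1$. Finally, $\E R(T)\ge T\,\Pp[E_1\cap E_2\cap E_3]-s$ and $\Delta=\dmax=1$.
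\end{proof}

\subsection{Deviations of the Student index}\label{app:student}

\begin{proof}[Proof of Lemma~\ref{lem:student}]
Put $L=\log t>1$ and $Y_j=X_j-\theta$. If $Y_1\ge0$ almost surely, the event has probability zero. So assume $\Pp[Y_1<0]>0$.

\emph{Step 1: self-normalization.} Suppose the index is below $\theta$ at some $s\in[n,t]$. With $D=-\sum_{j\le s}Y_j$ and $V^2=\sum_{j\le s}Y_j^2$, this reads $D>17\sqrt{L(V^2-D^2/s)}$. Since $s\ge289L$, we get $2D^2>289LV^2$. Therefore
\begin{equation}\label{eq:selfnorm}
-\sum_{j\le s}Y_j>12\sqrt L\,\Bigl(\sum_{j\le s}Y_j^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 2: truncation.} On $[0,\infty)$, the function $G(y)=\E[Y_1\mathbf 1\{Y_1\le y\}]$ is non-decreasing and right-continuous. It is negative at zero and has a positive limit. So some $y_0>0$ satisfies $G(y_0-)\le0\le G(y_0)$. Choose $\gamma\in[0,1]$ such that $w=\mathbf 1\{Y_1>y_0\}+\gamma\mathbf 1\{Y_1=y_0\}$ satisfies $\E[Y_1(1-w)]=0$.

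Let $Z_j=\min\{Y_j/y_0,1\}$. Then $Z_1=w+(1-w)Y_1/y_0$, so
\[
\E Z_1=\E w\ge h(P,\theta)\ge p.
\]
Moreover, $Z_j\le Y_j/y_0$ and $|Z_j|\le|Y_j|/y_0$. Hence \eqref{eq:selfnorm} implies
\begin{equation}\label{eq:Z}
-\sum_{j\le s}Z_j\ge12\sqrt L\,v,\qquad v=\Bigl(\sum_{j\le s}Z_j^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 3: supermartingales.} Let $q=\min\{p,2L/n\}\le1/2$. For $u\in[0,1]$, let $W_s(u)=\prod_{j\le s}(1-uZ_j)$. The process $W_s(u)/(1-uq)^s$ is a nonnegative supermartingale, so
\begin{equation}\label{eq:ville}
\Pp[\exists s\ge n:\ W_s(u)\ge x]\le(1-uq)^n/x.
\end{equation}
For $0<r<1$ and $y\le1-r$, we have $\log(1-y)\ge-y-y^2/(2r)$. Indeed, the difference vanishes at zero, and its derivative $y(1/r-1/(1-y))$ has the sign of $y$. Thus, if \eqref{eq:Z} holds and $uZ_j\le1-r$ for all $j\le s$, then
\begin{equation}\label{eq:wealth}
\log W_s(u)\ge12u\sqrt L\,v-\frac{u^2v^2}{2r}.
\end{equation}

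\emph{Step 4: three ranges of $v$.} For each range, we bound the probability that \eqref{eq:Z} holds at some $s\in[n,t]$ with $v$ in that range.

(a) Suppose $v\le1/2$. Then $Z_j\le1/2$ for all $j\le s$. Taking $u=1$ and $r=1/2$ in \eqref{eq:wealth} gives $W_s(1)\ge1$. By \eqref{eq:ville}, this case has probability at most $(1-q)^n$.

(b) Suppose $1/2<v<\sqrt L$. The integer $k=\lceil v\rceil$ satisfies $k/2\le v\le k$ and $k\le2\sqrt L$. Put $r_k=k/(4\sqrt L)\le1/2$ and $u_k=1-r_k$. Since $Z_j\le1$, \eqref{eq:wealth} applies and gives
\[
\log W_s(u_k)\ge6\sqrt L\,v-2\sqrt L\,v^2/k\ge4\sqrt L\,v\ge2k\sqrt L .
\]
Since $q\le1/2$ and $nq\le2L$,
\[
(1-u_kq)^n\le(1-q)^ne^{2r_kqn}\le(1-q)^ne^{k\sqrt L}.
\]
By \eqref{eq:ville} and a union bound over $k$, this case has probability at most $(1-q)^n\sum_{k\ge1}e^{-k\sqrt L}$.

(c) Suppose $v\ge\sqrt L$. Taking $u=\sqrt L/(2v)\le1/2$ and $r=1/2$ gives $\log W_s(u)\ge6L-L/4\ge5L$. Writing $1-uZ_j=(1-u)+u(1-Z_j)$ expresses $W_s(u)$ as a nonnegative combination of the functions $u^k(1-u)^{s-k}$. Each of them satisfies
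\[
u^k(1-u)^{s-k}\le\binom sk^{-1}=(s+1)\int_0^1x^k(1-x)^{s-k}\,dx .
\]
Hence $\int_0^1W_s(x)\,dx\ge t^5/(t+1)\ge t^2$. This integral is a nonnegative supermartingale started at one, so the case has probability at most $t^{-2}$.

The three cases sum to at most $(1-q)^n/(1-e^{-\sqrt L})+t^{-2}$. The lemma follows because $(1-q)^n\le(1-p)^n+t^{-2}$ and $1-e^{-\sqrt L}>1/2$.
\end{proof}

\subsection{Upper bound on the burn-in}\label{app:upper}

In this subsection, label an optimal arm as arm $1$, and put
\[
F_t(\theta)=\Pp[\exists s\in[g(t),t]:\ U_{1,s}(t)<\theta],\qquad \theta_\epsilon=m^*-(1-\epsilon)\dmin .
\]

\begin{lemma}\label{lem:count}
If \eqref{eq:moment} holds with $H\ge1$, then for every $\epsilon\in(0,1/2]$,
\[
B_{\STF}(\uP)\le\sum_{t\le t_H}F_t(\theta_\epsilon)+\frac{10^5KH^2L_H}{\epsilon^2}.
\]
\end{lemma}

\begin{proof}
Each arm receives at most $\lceil g(T)\rceil$ forced pulls by round $T$. Hence $B_{\STF}(\uP)\le K-1+\E J$, where $J$ is the total number of suboptimal index pulls over all rounds.

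Let $\sigma=6H\dmin$. For a suboptimal arm $i$, call a sample size $n\ge1$ \emph{exceptional} if at least one of the following holds:
\[
n<\frac{2312\,\sigma^2L_H}{\epsilon^2\dmin^2},\qquad
\hat m_{i,n}\ge m(P_i)+\frac{\epsilon\dmin}2,\qquad
\hat\sigma_{i,n}^2>2\sigma^2 .
\]
An average of $n$ independent copies of a centered variable $\zeta$ has fourth moment at most $3\E\zeta^4/n^2$. So the second event has probability at most $\min\{1,48\sigma^4/(n^2\epsilon^4\dmin^4)\}$. Since $\sum_{n\ge1}\min\{1,x^2/n^2\}\le2x$, these probabilities sum to at most $14\sigma^2/(\epsilon\dmin)^2$.

For the third event, use $\hat\sigma^2_{i,n}\le\frac1n\sum_{j\le n}(X_{i,j}-m(P_i))^2$. The summands have mean at most $\sigma^2$ and centered fourth moment at most $16\sigma^8$. So this event has probability at most $48/n^2$. Altogether, arm $i$ has at most $9\cdot10^4H^2L_H/\epsilon^2$ exceptional sizes in expectation. Each size accounts for at most one pull.

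Now consider an index pull of arm $i$ in round $t$ for which $n=N_i(t)$ is not exceptional. Then $n\ge g(t)$, $N_1(t)\in[g(t),t]$, and
\[
U_{1,N_1(t)}(t)\le U_{i,n}(t)<m^*-\dmin+\frac{\epsilon\dmin}2+17\sqrt2\,\sigma\sqrt{\frac{\log t}{n}}.
\]
If $t\le t_H$, the last term is at most $\epsilon\dmin/2$, because $2312=8\cdot17^2$. The event defining $F_t(\theta_\epsilon)$ then occurs. This event does not depend on $i$, and only one arm is pulled per round. So these pulls contribute at most $\sum_{t\le t_H}F_t(\theta_\epsilon)$ to $\E J$.

If $t>t_H$, then $n\ge10^6H^2\log t$, and the last term is below $\dmin/4$. The event defining $F_t(\theta_{1/2})$ then occurs. Lemma~\ref{lem:mass}(i) gives $h(P_1,\theta_{1/2})\ge1/(145H^2)$. Lemma~\ref{lem:student}, applied with lower endpoint $g(t)$, gives $F_t(\theta_{1/2})\le5/t^2$. These rounds contribute at most $2$. Adding all the contributions proves the lemma.
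\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An instance with finite eighth moments satisfies \eqref{eq:moment} for some $H\ge1$, so its burn-in is finite by Lemma~\ref{lem:count}.

Let $\uP\in\M$, $p=p_H$ and $\epsilon=L_H^{-2}$. Take $H\ge3$ so large that $\epsilon\le1/4$, $p\le e^{-2}$, and $g(t)\ge289\log t$ for all $t>H$. By Lemma~\ref{lem:mass}(ii) and (iii),
\[
h(P_1,\theta_\epsilon)\ge p_{H/(1-\epsilon)}\ge p':=(1-2\epsilon)p\ge p/2 .
\]
For $t>H$, Lemma~\ref{lem:student} therefore gives
\[
F_t(\theta_\epsilon)\le\frac{(1-p')^{g(t)}}{1-e^{-\sqrt{\log H}}}+\frac3{t^2}.
\]
If $pg(t)\ge4\log t$, then $(1-p')^{g(t)}\le t^{-2}$. Otherwise, for $t\le t_H$, the inequality $1-p'\le(1-p)e^{4\epsilon p}$ gives $(1-p')^{g(t)}\le e^{16/L_H}(1-p)^{g(t)}$. Bounding the terms with $t\le H$ by one, we obtain
\[
\sum_{t\le t_H}F_t(\theta_\epsilon)\le H+\frac{e^{16/L_H}}{1-e^{-\sqrt{\log H}}}\,S_H+2 .
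\]
This bound is uniform over $\M$, and Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{Lower bound and optimality}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Fix $a\in(p_H,1)$. Let $\uP^{i,M}$ be obtained from $\uQ$ by replacing $Q_i$ with $(1-a)Q_i+a\delta_M$, where $\delta_M$ is the point mass at $M$. As $M\to\infty$, arm $i$ has mean $m=aM+O(1)$, and every other arm has gap $aM+O(1)$.

We first check that $\uP^{i,M}\in\M$ for large $M$. Put $\sigma=H\dmin=HaM+O(1)$. For arm $i$, the variable $(X-m)_+$ equals $M-m$ with probability $a$ and vanishes otherwise. The condition on the positive part is therefore $M-m\le\sigma\ell(a)$. It holds eventually because $\varphi(a)<H$. Also $(X-m)_-/\sigma\le1/H+o(1)<\log2$, so the condition on the negative part holds. The other arms are fixed and bounded, while $\sigma\to\infty$.

Let $A_t$ and $N_i(t)$ refer to the run on $\uQ$. Construct the run on $\uP^{i,M}$ from the same rewards and internal randomness, replacing each reward of arm $i$ by $M$ independently with probability $a$. Given the run on $\uQ$, none of the first $N_i(t)$ rewards is replaced with probability $(1-a)^{N_i(t)}$. In that case both runs choose $A_t$ in round $t$. So the expected number of suboptimal pulls on $\uP^{i,M}$ by round $T$ is at least
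\[
\E\sum_{t\le T}(1-a)^{N_i(t)}\mathbf 1\{A_t\ne i\}\ \ge\ \sum_{t\le T}\E(1-a)^{N_i(t)}-\frac1a\ =:\ b_i .
\]
The inequality holds because $N_i(t)$ takes distinct values in the rounds with $A_t=i$.

Let $\omega_i=\Delta_i(\uQ)/\Delta(\uQ)$. The hypothesis gives $\sum_i\omega_i\E N_i(t)\le g(t)+b$. The function $x\mapsto(1-a)^x$ is convex and decreasing, so
\[
\max_ib_i\ge\sum_i\omega_ib_i\ge\sum_{t\le T}(1-a)^{g(t)+b}-\frac1a .
\]
The numbers $b_i$ do not depend on $M$, and $\dmin/\dmax\to1$ on $\uP^{i,M}$. Let $M\to\infty$ and then $a\downarrow p_H$.

(ii) The instance $\uQ=(\delta_1,\delta_0,\dots,\delta_0)$ lies in every $\M$. If $B_\pi(\uQ)=\infty$, there is nothing to prove. Otherwise (i) applies with some $b$ independent of $H$, and we take $T=t_H$.

For large $H$, minimality of $t_H$ gives $g(t_H)<10^6H^2L_H$. Also $p_H\ge H^{-2}$, so $\sum_{t>t_H}(1-p_H)^{g(t)}\le\sum_{t>3}t^{-2}<1$. Since $\Delta\le(K-1)\dmax$,
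\[
\sup_{\uP\in\M}B_\pi(\uP)\ge(1-p_H)^b(S_H-1)-H^2-10^6KH^2L_H .
\]
Finally, $(1-p_H)^b\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to show that $H^2L_H^5=o(S_H)$. Let $\kappa=-\log(1-p_H)=O(1/H)$, and fix $\eta>0$ with $2\alpha+6\eta<1$. For large $H$, let $\tau$ be the largest integer with $\kappa f(\tau)\le\eta$. Then $\tau\to\infty$ and
\[
S_H\ge\tau e^{-\kappa g(\tau)}\ge\tau^{1-\eta}.
\]
Maximality of $\tau$ gives $H=O(f(\tau+1))=O(\tau^\alpha)$. By regularity, for large $H$ we have $f(t)\ge10^6H^2$ for all $t\ge\exp((\tau+1)^\eta)$. Hence $L_H\le(\tau+1)^\eta$, and $H^2L_H^5=O(\tau^{2\alpha+5\eta})=o(S_H)$.
\end{proof}

\subsection{Gaussian instances}\label{app:gauss}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
(i) Instances in $\mathcal G(H)$ satisfy \eqref{eq:moment}. Let arm $1$ be optimal, and let $t\ge3$ satisfy $g(t)\ge289\log t$. If $U_{1,s}(t)<m^*$ with $s\ge g(t)$, Step 1 of Appendix~\ref{app:student} gives \eqref{eq:selfnorm} for the symmetric variables $Y_j=X_{1,j}-m^*$. Conditionally on their absolute values, Hoeffding's inequality bounds the probability of \eqref{eq:selfnorm} by $t^{-72}$. Thus $F_t(\theta_{1/2})\le t^{-71}$ outside a finite set of rounds that depends only on $g$. Apply Lemma~\ref{lem:count} with $\epsilon=1/2$.

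(ii) Let $\uP=(N(1,H^2),N(0,H^2))$ and $\uQ=(N(-1,H^2),N(0,H^2))$. Put $y=g(T)+\max\{B_\pi(\uP),B_\pi(\uQ)\}$, which we may assume finite. On either instance, the suboptimal arm is pulled at most $y$ times in expectation by round $T$. The KL divergence of the history under $\uQ$ from that under $\uP$ is therefore at most $2y/H^2$.

The Bretagnolle--Huber inequality states that $\Pp[E]+\mathbb Q[E^c]\ge\frac12e^{-\mathrm{KL}(\mathbb Q,\Pp)}$ for every event $E$ \citep[Theorem 14.2]{ls}. With $E=\{N_2(T+1)\ge T/2\}$ and Markov's inequality, it yields $4y/T\ge\frac12e^{-2y/H^2}$. Since $y\le H^2e^{y/H^2}$, we obtain $T\le8H^2e^{3y/H^2}$, as claimed.

(iii) In this part $H$ is fixed and $T\to\infty$. Slow variation gives $g(T)=o(T)$. \citet[Proposition 6.2 and the proof of Corollary 6.3]{gupta} show that the lower limit is at least $-1/(2H^2)$ for every policy satisfying \eqref{eq:budget} on all two-armed Gaussian instances with the given common variance. By Theorem~\ref{thm:upper}, \STF{} is such a policy.

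For the upper limit, let arm $1$ be optimal, put $c'=c/(2\Delta)$, and fix $\eta\in(0,1)$. If $R(T)>cT$ and $T$ is large, arm $2$ is pulled in some round $t\le T$ with $N_2(t)\ge c'T\ge g(T)$. This is an index pull, and $N_1(t)\ge g(c'T)$.

By Gaussian and chi-squared concentration, outside an event of probability $e^{-\Omega(T)}$, every $n\ge c'T$ has $\hat m_{2,n}\le m(P_2)+\eta\Delta/2$ and $\hat\sigma_{2,n}\le2H\Delta$. For large $T$, the index of arm $2$ in round $t$ is then at most $m(P_2)+\eta\Delta$. Hence $\hat m_{1,s}\le m^*-(1-\eta)\Delta$ for some $s\ge g(c'T)$. Summing Gaussian tails over $s$ gives
\[
\Pp[R(T)>cT]\le e^{-\Omega(T)}+O\bigl(e^{-(1-\eta)^2g(c'T)/(2H^2)}\bigr).
\]
Use $g(c'T)\sim g(T)$ and let $\eta\downarrow0$.
\end{proof}

\subsection{The entries of Table~\ref{tab:main}}\label{app:table}

Let $\kappa=-\log(1-p_H)$. Then $1/\kappa\sim H_\beta$, and $1/\kappa=H+\frac12+O(1/H)$ when $\beta=\infty$. By monotonicity, $S_H=\int_1^\infty e^{-\kappa g(t)}\,dt+O(1)$. The optimal rows for $\M$ follow from Corollary~\ref{cor:exact} and the evaluations below. The Gaussian row follows from Proposition~\ref{prop:gauss}, and the \ELF{} row from Proposition~\ref{prop:elf}. All horizons are rounded up.

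\begin{itemize}
\item For $g=t^\alpha$, we have $S_H\sim\Gamma(1+1/\alpha)\kappa^{-1/\alpha}$ and $L_H=O(\log H)$. Take $T=H^{2/\alpha}$ in Propositions~\ref{prop:elf} and~\ref{prop:gauss}(ii).

\item For $g=\log^2t$, we have $S_H\sim\int_0^\infty e^{x-\kappa x^2}dx\sim\sqrt{\pi/\kappa}\,e^{1/(4\kappa)}$ and $L_H=O(H^2)$. Take $\log T=H^2/22$ in Proposition~\ref{prop:elf} and $\log T=H^2/6$ in Proposition~\ref{prop:gauss}(ii).

\item For $g=\log t\log\log t$, put $z=e^{1/\kappa-1}$ and substitute $\log t=zy$. Since $\kappa z\to\infty$, Laplace's method at $y=1$ gives
\[
S_H\sim z\int_0^\infty e^{\kappa z(y-y\log y)}\,dy\sim\sqrt{2\pi z/\kappa}\;e^{\kappa z}.
\]
Here $L_H=e^{O(H^2)}$. Take $\log\log T=H^2/22$ in Proposition~\ref{prop:elf} and $\log\log T=H^2/6$ in Proposition~\ref{prop:gauss}(ii).
\end{itemize}

\end{document}
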